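# The exact detection boundary for change-points in multiple samples with smooth trends

Claude

*Autonomous unpublished manuscript*

## Abstract

Copy number variants are called by pooling evidence from many samples, and each sample is distorted by a smooth genomic wave. We determine which shared change-points can be detected in this situation, including the leading constant. We consider $N$ sequences of length $T$ with independent Gaussian noise of known variance. Each sequence has an unknown trend from a known Hölder class, and each change-point has at least $N^{1-b}$ carriers. We assume that markers are dense and change-points are well separated on the scale of the trend, and that $\log T=N^{o(1)}$.

We prove that a sharp detection boundary exists and is given by an obstacle problem for plurisubharmonic functions. One screening and ranking procedure attains it without knowing the carrier proportion or the jump size. For $b\ge 5/8$ we obtain the boundary in closed form. We also show that, when carriers are rare enough, no monotone combination of $p$-values from one linear scan statistic improves on the boundary of the single sample maximum at a given position. This covers the one-sided adaptive Fisher and higher criticism statistics. The optimal boundary is strictly better for $\beta/(2\beta+1)<b<3/4$, where $\beta$ is the smoothness. These results rest on an exact boundary for sparse normal mixtures whose null means range over an arbitrary convex body.

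**Keywords and phrases:** change-point detection; multi-sample inference; genomic waves; sparse mixtures; Bergman kernel

## 1. Introduction

A copy number variant (CNV) appears in array data as a shift in mean intensity. Inherited CNVs have the same end points in different people, so a shift that is too weak to call in one sample may be found by pooling a cohort. Array intensities also contain slowly varying waves, whose size and sign differ between samples (Diskin et al., 2008). Pooling accumulates the effect of these waves along with the evidence for a CNV.

Song, Min and Zhang (2016) combined local scan statistics across samples by an adaptive Fisher's method. They argued that pooling is more powerful than calling one sample at a time, and that local statistics are robust to waves. They proved the first claim in a model without trends and examined the second by simulation. We study the two claims together and ask how much can be gained from multiple samples when waves are present.

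### 1.1. Statistical model

For $1\le i\le N$ and $1\le t\le T$, we observe
$$Y_{i,t}=\mu_{i,t}+f_i(t)+\varepsilon_{i,t},\tag{1.1}$$
where the errors are independent $N(0,1)$ and each $\mu_i$ is piecewise constant. Let $\tau_1<\dots<\tau_J$ be the points at which some $\mu_i$ changes, and put $\delta_{i,j}=\mu_{i,\tau_j+1}-\mu_{i,\tau_j}$. We assume that consecutive points among $0,\tau_1,\dots,\tau_J,T$ are at least $L$ apart, where $L\le T/2$.

Fix $\beta>0$ and let $q=\lceil\beta\rceil$. The trends $f_i$ are unknown members of
$$\mathcal F(A)=\{f:\mathbb R\to\mathbb R:\ |f^{(q-1)}(x)-f^{(q-1)}(y)|\le A|x-y|^{\beta-q+1}\text{ for all }x,y\}.$$
Both $\beta$ and $A>0$ are known. We say that the samples *share a wave* if all $f_i$ are multiples of one function, as in Section 4.2.2 of Song, Min and Zhang (2016).

Write $\ell=\log N$ and define
$$H=(2\ell/A^2)^{1/(2\beta+1)},\qquad \delta_N(r)=r\sqrt{2\ell/H}=rAH^\beta .$$
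At bandwidth $H$, the bias caused by a trend is comparable to the largest noise term among the $N$ samples. For fixed $0<b<1$ and $r>0$, we call $\tau_j$ a *$(b,r)$-change-point* if $|\delta_{i,j}|\ge\delta_N(r)$ for at least $N^{1-b}$ samples. The signs of these jumps, and the jumps of all other samples, are arbitrary. The quantities $A$, $L$ and $T$ depend on $N$, and as $N\to\infty$ we assume
$$H\to\infty,\qquad L/H\to\infty,\qquad \log T=N^{o(1)}.\tag{1.2}$$

### 1.2. Current methods

Without trends, the limits of detection are well understood. Suppose that a fraction $N^{-b}$ of $N$ standard normal variables is shifted by $t\sqrt{2\ell}$. Detection is possible if $b<I(t)$ and impossible if $b>I(t)$, where
$$I(t)=\begin{cases}\frac12+t^2,&0\le t\le\frac12,\\ M(t),&t>\frac12,\end{cases}\qquad M(t)=1-(1-t)_+^2 .$$
Higher criticism attains $I$, and the maximum statistic attains $M$ (Ingster, 1997; Donoho and Jin, 2004).

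Multiple sample scans were developed by Zhang et al. (2010). Sharp boundaries for aligned signals were found by Jeng, Cai and Li (2013), Chan and Walther (2015), and Xiang and Gao (2024). Minimax rates were found by Liu, Gao and Samworth (2021) and Pilliat, Carpentier and Verzelen (2023). These results assume piecewise constant means. Chen, Wang and Wu (2022) and Bai et al. (2024) allow smooth trends in many sequences, and they aggregate by taking a maximum.

A trend turns the null hypothesis for a scan statistic into a set of possible means. Such tolerant testing problems were studied by Ingster (2001) and Kania et al. (2025), who gave separation rates in $\ell_p$ norms. Zhao, Small and Su (2019) showed how conditioning can recover power lost to conservative $p$-values. To our knowledge, the sharp sparse boundary was not known even when the null means range over an interval.

### 1.3. Motivations

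Three issues remain. First, we would like to know what replaces the curve $I$ when every null mean may be biased. We show that the answer is the largest plurisubharmonic function below a simple obstacle.

Second, the best procedure in model (1.1) may use many bandwidths together, so a result for one scan statistic is not enough. Our lower bound does not depend on dimension. This allows us to find the boundary among all procedures.

Finally, the usual way to allow for bias is to raise the threshold of a $p$-value combination. We show that for monotone rules and $b>\beta/(2\beta+1)$, this removes the advantage of pooling over the maximum, at the level of the boundary.

Several tools come from earlier work. Duality between tests and matched priors is central to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Polyanskiy and Wu (2019) combine such duality with the three-lines theorem. The approximation of plurisubharmonic functions by Bergman kernels is due to Demailly (1992). The constant $\Delta(r)$ below is an optimal recovery quantity in the sense of Donoho (1994).

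Section 2 describes the method and Section 3 states its properties. Section 4 evaluates the boundary for Lipschitz trends. All proofs are in the Appendix.

## 2. Method

### 2.1. A local statistic for a single sample

The screening and ranking algorithm (SaRa) of Niu and Zhang (2012) compares two adjacent blocks of $h$ markers. We use $2n$ blocks, where $n\ge q$.

Index $\mathbb R^{2n}$ by $j=-n+1,\dots,n$. Let $P_n$ project onto the orthogonal complement of the polynomials in $j$ of degree less than $q$. We identify its range with $\mathbb R^d$, where $d=2n-q$. For $g>0$, put
$$K_{g,n}=g^{\beta+1/2}P_n\{(f(j))_j:f\in\mathcal F(1)\},\qquad v_n=P_n(1\{j>0\})_j\ne0 .$$
The set $K_{g,n}$ is convex and symmetric. It is compact by Taylor's theorem and the Arzelà–Ascoli theorem. It has nonempty interior because any small vector can be interpolated by smooth bumps.

Let $\bar Y_{i,j}$ be the average of sample $i$ over the markers in $(t+(j-1)h,\,t+jh]$, and define
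$$X_i(t,h,n)=\sqrt{h/(2\ell)}\;P_n(\bar Y_{i,j})_j .$$
These vectors are independent across samples, and
$$X_i\sim N\big(x_i,(2\ell)^{-1}\mathbf I_d\big).\tag{2.1}$$
Put $g=h/H$. Since $\mathcal F(A)$ is closed under averaging of translates, $x_i\in K_{g,n}$ if the window $(t-nh,t+nh]$ contains no change-point. If its only change-point is $t$, and sample $i$ jumps there by $\delta_N(r)$, then $x_i\in K_{g,n}+r\sqrt g\,v_n$.

### 2.2. Combining statistics from multiple samples

Consider (2.1) with any convex body $K\subset\mathbb R^d$ as the set of null means. For $z\in\mathbb C^d$, let $D(z)$ be the Euclidean distance from $z$ to $K$.

Recall that a function on $\mathbb C^d$ is *plurisubharmonic* if it is upper semicontinuous and subharmonic on every complex line. The basic example is $\log|F|$ for an entire function $F$. We call a plurisubharmonic function $U$ *admissible* if
$$U\le0\ \text{ on }K,\qquad U\le\tfrac12+D^2\ \text{ on }\mathbb C^d .$$
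The first constraint will correspond to the bias of a test statistic, and the second to its variance. Define
$$u_K(z)=\sup\{U(z):U\text{ admissible}\},\qquad b_K(x)=\min\{u_K(x),I(D(x))\}\quad(x\in\mathbb R^d).\tag{2.2}$$

Assume $N\ge8$. Let $\mathcal B(z,w)$ be the reproducing kernel of the space of entire functions $G$ with
$$\|G\|^2=\int_{\mathbb C^d}|G(z)|^2e^{-(\ell-1)u_K(z)}(1+|z|^2)^{-2d}\,dz<\infty .$$
Set
$$F(z)=\mathcal B(z,\bar z),\qquad \psi(X)=E\,F(X+\mathrm i\epsilon),\quad \epsilon\sim N(0,(2\ell)^{-1}\mathbf I_d).$$
We will show that $\psi(X_i)$ is unbiased for $F(x_i)$, which is nonnegative and behaves like $N^{u_K(x_i)}$. The score and the combined statistic are
$$S(X)=\psi(X)1\{D(X)\le1\}+\ell^{6d+1}N\,1\{D(X)>1\},\qquad W=\sum_{i=1}^NS(X_i).\tag{2.3}$$
For $\eta\ge1$, we call $W$ *significant* if $W>5B\eta$, where
$$B=\max\Big\{\sup|S|,\ N\sup_{\theta\in K}|E_\theta S|,\ \big(N\sup_{\theta\in K}E_\theta S^2\big)^{1/2}\Big\}.$$

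### 2.3. Screening and ranking for multiple samples

**Algorithm:**

1. *For each integer triple $(t,h,n)$ with $n\ge q$ whose window lies in the sequence, calculate $W$ with $K=K_{h/H,n}$.*
2. *Keep the windows that are significant with $\eta=\log(NT^3)$.*
3. *Rank them from shortest to longest. Select a window if it is disjoint from all windows already selected.*
4. *Report the positions $t$ of the selected windows as $\hat\tau_1<\dots<\hat\tau_{\hat J}$.*

**Remark 1:** The algorithm does not use $b$, $r$ or $L$. Step 3 is a bottom-up selection of the kind studied by Pilliat, Carpentier and Verzelen (2023).

## 3. Statistical properties

We address two questions. Which shared change-points can be detected under trends? Can existing combining rules detect them? The *risk* of a test is its largest type I error plus its largest type II error.

We begin with model (2.1). Let $c_0$ be such that $K$ contains a ball of radius $1/c_0$ and lies in $\{|x|\le c_0\}$.

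**Theorem 1:** *Consider testing the hypothesis that $x_i\in K$ for all $i$.*

*a. Under this hypothesis, $W$ is significant with probability at most $e^{-\eta}$. There are $C$ and $N_0$, depending only on $d$ and $c_0$, such that for $N\ge N_0$, $W$ is significant with probability at least $1-e^{-\eta}$ whenever*
$$\sum_{i:\,x_i\notin K}N^{b_K(x_i)}\ge N\ell^C\eta .$$

*b. Let $x\notin K$, $s\to\infty$ and $sN^{b_K(x)}=o(N)$. Take the alternative that at least $s$ of the $x_i$ equal $x$ and the rest lie in $K$. Then every test has risk at least $1-o(1)$. Here $d$, $K$ and $x$ may vary arbitrarily with $N$.*

For fixed $K$ and $x\notin K$ with $b_K(x)<1$, the number of carriers required is therefore $N^{1-b_K(x)}$, up to a power of $\log N$. To describe this exponent, let
$$I_-(t)=\begin{cases}\frac58(8t^2)^{1/4},&t^2\le\frac18,\\ I(t),&t^2>\frac18.\end{cases}$$

**Proposition 1:** *The function $u_K$ is admissible. For all $x\in\mathbb R^d$,*
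$$I_-(D(x))\le b_K(x)\le\min\{I(D(x)),\,C\sqrt{D(x)}\},$$
*where $C$ depends only on $d$ and $c_0$.*

Thus the classical curve applies exactly once $D^2\ge1/8$, with signal strength measured from $K$. Close to $K$ it fails, and the boundary falls to zero like $\sqrt D$.

We now return to the sequences. Define
$$b(g,n,r)=\inf\{b_{K_{g,n}}(x):x\in K_{g,n}+r\sqrt g\,v_n\},\qquad b_\beta(r)=\sup_{g>0,\ n\ge q}b(g,n,r).\tag{3.1}$$
The function $b_\beta$ depends only on $\beta$. By the *testing problem* we mean testing $J=0$ against a single $(b,r)$-change-point at the known position $\lfloor T/2\rfloor$. The trends range over $\mathcal F(A)$ under both hypotheses.

**Theorem 2:** *Assume (1.1) and (1.2).*

*a. If $b<b_\beta(r)$, there is $C=C(\beta,b,r)$ such that the algorithm satisfies*
$$P\big(\hat J=J\text{ and }|\hat\tau_j-\tau_j|\le CH\text{ for all }j\big)\ge1-2/N$$
*for all large $N$. This holds uniformly over the trends and over all mean sequences in which every change-point is a $(b,r)$-change-point.*

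*b. If $b>b_\beta(r)$, every test for the testing problem has risk at least $1-o(1)$.*

On one side of the boundary, all change-points are counted and located. On the other, even a change-point at a known position is undetectable. To evaluate the boundary, put
$$\Delta(r)^2=\inf_{f\in\mathcal F(2)}\int_{\mathbb R}\big(r1\{y>0\}-f(y)\big)^2dy=\Delta(1)^2\,r^{2+1/\beta}.$$
The last equality follows by rescaling.

**Theorem 3:**

*a. We have $I_-(\Delta(r))\le b_\beta(r)\le I(\Delta(r))$. In particular, for $5/8\le b<1$ the critical value of $r$ solves*
$$\Delta(r)^2=\rho(b):=\begin{cases}b-\frac12,&\frac58\le b\le\frac34,\\(1-\sqrt{1-b})^2,&\frac34<b<1.\end{cases}$$
*In this range the critical value is unchanged if the samples share a wave.*

*b. If $\beta\le1$, then $\Delta(1)^2=2^{-1-1/\beta}\beta^2/\{(\beta+1)(2\beta+1)\}$.*

*c. The function $b_\beta$ is nondecreasing, and $b_\beta(r)\to\beta/(2\beta+1)$ as $r\downarrow0$. Hence $b_\beta(r)<I(\Delta(r))$ for small $r$.*

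For the second question, consider tests that reduce each sample to $Z_i=\sum_tw_tY_{i,t}$, where $w$ is a deterministic unit vector. Call such a test *monotone* if its rejection probability is nondecreasing in each $|Z_i|$. At a given position and bandwidth, and with the variance known, all six rules in the algorithm of Song, Min and Zhang (2016) are monotone, whatever their thresholds. These are the sum of squares, its weighted version, Fisher's and Stouffer's methods, and the one-sided higher criticism and adaptive Fisher statistics.

**Theorem 4:** *Consider the testing problem under (1.1) and (1.2).*

*a. If $b<M(\Delta(r))$, a test based on $\max_i|Z_i|$, with a suitable $w$, has risk tending to zero.*

*b. If $b>\max\{M(\Delta(r)),\beta/(2\beta+1)\}$, every monotone test has risk at least $1-o(1)$. This remains true if the samples share a wave.*

**Remark 2:** We have $I_-(t)>M(t)$ for $0<t<1/2$. For $t^2\ge1/8$ the difference is $2(t-\frac12)^2$. For smaller $t$, the ratio $M(t)/\sqrt t$ is increasing while $I_-(t)/\sqrt t$ is constant. Hence, for $\beta/(2\beta+1)<b<3/4$, pooling detects jumps that the single sample maximum misses, but no monotone test achieves this improvement.

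## 4. Numerical result

For Lipschitz trends, $\beta=1$ and $\Delta(r)^2=r^3/24$. The critical jump for $b\ge5/8$ is therefore
$$\{48\,\rho(b)\,A\log N\}^{1/3}.$$
Table 1 evaluates the formulas of Theorems 3 and 4. Its entries are asymptotic constants, and no simulation is involved.

**Table 1.** The critical jump divided by $(A\log N)^{1/3}$.

| $b$ | 0.4 | 0.5 | 0.625 | 0.7 | 0.75 |
|---|---|---|---|---|---|
| Best monotone test | 1.35 | 1.60 | 1.93 | 2.14 | 2.29 |
| Best test | $\le1.01$ | $\le1.35$ | 1.82 | 2.13 | 2.29 |

A difference in these constants is a polynomial difference in the number of carriers. For a jump of $1.35(A\log N)^{1/3}$, the proposed method succeeds with $N^{0.5}$ carriers, while monotone tests need about $N^{0.6}$.

## 5. Discussion

Under waves, the advantage of multiple samples depends on how they are combined. A monotone rule must be calibrated for a cohort in which every sample has the worst trend. It then misses moderately rare carriers in a cohort whose other samples have no trend. The score (2.3) avoids this because its expectation is small for every admissible trend.

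Several questions remain open. For $b<5/8$ the boundary is characterized by (3.1), but we have no closed form, and we do not claim that $5/8$ is where it leaves the classical curve. In that range a shared wave may be easier to handle than individual trends. Our score is designed to attain the boundary, and we have not studied its computation or its behavior at realistic sample sizes. We have also assumed Gaussian errors with known variance and a known trend class.

## Appendix: Proofs

In A.1 and A.2, the constants $c,C>0$ depend only on $d$ and $c_0$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear. We use three standard facts.

- *Envelopes.* If a family of plurisubharmonic functions is locally bounded above, the upper semicontinuous regularization of its supremum is plurisubharmonic.
- *Three lines.* Let $V$ be subharmonic near the strip $0\le\operatorname{Im}s\le\sigma$. If $V\le0$ on $\mathbb R$ and $V\le m$ on the strip, where $m\ge 0$, then $V(s)\le m\operatorname{Im}s/\sigma$ on the strip.
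- *Extension* (Ohsawa and Takegoshi, 1987, applied one coordinate at a time). If $\varphi$ is plurisubharmonic on $\mathbb C^d$ and $\varphi(x)>-\infty$, there is an entire $G$ with $G(x)=1$ and
$$\int_{\mathbb C^d}|G|^2e^{-\varphi}(1+|z-x|^2)^{-2d}dz\le C_de^{-\varphi(x)} .$$

### A.1. Proof of Proposition 1

*Upper bound.* Let $U$ be admissible, let $0<D(z)\le1$, and let $\theta\in K$ be nearest to $z$. The convex hull of $\theta$ and an inscribed ball contains a parallelepiped with vertex $\theta$. Thus there is a real affine bijection $\Xi$ with $\Xi([-1,1]^d)\subset K$ and $\Xi(1,\dots,1)=\theta$, whose linear part and inverse linear part have norm at most $C$.

Write $z=\Xi(\cos\zeta)$, with the cosine taken coordinatewise and $|\zeta|\le C\sqrt{D(z)}$. Since $z\notin K$, we have $\operatorname{Im}\zeta\neq0$. The function
$$s\mapsto U\big(\Xi(\cos(\operatorname{Re}\zeta+s\operatorname{Im}\zeta/|\operatorname{Im}\zeta|))\big)$$
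is subharmonic. It is nonpositive on $\mathbb R$ and at most $C$ on $0\le \operatorname{Im}s\le1$. If $|\operatorname{Im}\zeta|\le1$, the three-lines bound at $s=\mathrm i|\operatorname{Im}\zeta|$ gives $U(z)\le C\sqrt{D(z)}$. Otherwise $D(z)\ge c$, and the same bound follows from $U(z)\le3/2$.

The bounds $C\sqrt D$ and $\frac12+D^2$ are continuous. The regularization of $u_K$ is therefore admissible, and so it equals $u_K$. For $D(x)>1$, the stated upper bound follows from $b_K\le1$.

*Lower bound.* For $t\ge8^{-1/2}$ and $\zeta\in\mathbb C$, define
$$U_t(\zeta)=\tfrac12+t^2\operatorname{Re}\big(-4+\tfrac{16}3\omega+\tfrac13\omega^2-\tfrac23\omega^3\big),\qquad \omega=\sqrt{\zeta/t},\quad\operatorname{Re}\omega\ge0 .$$
Write $p=\operatorname{Re}\omega$ and $Q=(\operatorname{Im}\omega)^2$. The even powers of $\omega$ give a harmonic function of $\zeta$. The odd powers give $t^2p(16-2p^2+6Q)/3$. This is continuous, zero on $(-\infty,0]$, nonnegative near that half-line, and harmonic off it. Hence $U_t$ is subharmonic, and $U_t\le\frac12-4t^2\le0$ on $(-\infty,0]$.

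We claim that $U_t\le\frac12+(\operatorname{Re}\zeta)_+^2+(\operatorname{Im}\zeta)^2$. The right side minus the left, divided by $t^2$, is
$$4-\tfrac{16}3p-\tfrac13p^2+\tfrac23p^3+Q\big(4p^2-2p+\tfrac13\big)+(p^2-Q)_+^2 .$$
Since $4p^2-2p+\frac13>0$, it suffices to consider $Q\le p^2$. There the expression equals
$$(p-1)^2\big(p^2+\tfrac83p+4\big)+Q\big(2p^2-2p+\tfrac13\big)+Q^2 .$$
For $p\ge4/5$, every term is nonnegative. For $p<4/5$, the first term exceeds $4/25$ and the others sum to at least $Q^2-Q/6\ge-1/144$. This proves the claim.

For real $x\notin K$, let $\theta$ be its nearest point in $K$ and put $e=(x-\theta)/D(x)$. Then $\langle\cdot-\theta,e\rangle\le0$ on $K$, so $z\mapsto U_t(\langle z-\theta,e\rangle)$ is admissible. If $D(x)^2\ge1/8$, taking $t=D(x)$ gives $u_K(x)\ge\frac12+D(x)^2\ge I(D(x))$. Otherwise take $t^2=1/8$. Then $\omega=(8D(x)^2)^{1/4}\le1$, and
$$u_K(x)\ge(16\omega+\omega^2-2\omega^3)/24\ge5\omega/8 .$$
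For $x\in K$, use $U=0$. ∎

### A.2. Proof of Theorem 1(a)

**Lemma 1:** *The function $\psi$ is real, and $E_x\psi=F(x)\ge0$ for $x\in\mathbb R^d$. Moreover,*
$$F\le C\ell^{4d}\text{ on }K,\qquad F(x)\ge cN^{u_K(x)}\text{ if }D(x)\le1,\qquad|\psi(X)|\le C\ell^{5d}N^{(1+D(X)^2)/2}.$$

*Proof.* The function $F$ is entire, and $|F(z)|^2\le\mathcal B(z,z)\mathcal B(\bar z,\bar z)$. For real $x$ we have $F(x)=\mathcal B(x,x)\ge0$. Recall that $\mathcal B(z,z)=\sup_G|G(z)|^2/\|G\|^2$.

The lower bound on $F$ follows from the extension theorem with $\varphi=(\ell-1)u_K$, because $1+|z-x|^2\le2(1+|z|^2)(1+|x|^2)$.

The mean value inequality for $|G|^2$ on a ball of radius $\ell^{-2}$ gives
$$\mathcal B(z,z)\le C\ell^{4d}(1+|z|^2)^{2d}\sup_{|w-z|\le\ell^{-2}}e^{(\ell-1)u_K(w)} .$$
For $z\in K$, Section A.1 gives $u_K(w)\le C/\ell$, so $F(z)\le C\ell^{4d}$. For general $z$, use $u_K\le\frac12+D^2$ and $|z|\le c_0+D(z)$ to obtain
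$$|F(z)|\le C\ell^{4d}N^{1/2}e^{(\ell-1/2)D(z)^2}.\tag{A.1}$$

By (A.1), $\psi$ is well defined. It is real because $F(\bar z)=\overline{F(z)}$. If $\epsilon'$ is an independent copy of $\epsilon$, then $E_x\psi=EF(x+\epsilon'+\mathrm i\epsilon)$, and (A.1) gives absolute convergence. The law of $\epsilon'+\mathrm i\epsilon$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives $E_x\psi=F(x)$.

Finally, for any $\xi\in\mathbb R^d$,
$$\psi(X)=(\ell/\pi)^{d/2}\int_{\mathbb R^d}F(\xi+\mathrm iy)\,e^{\ell\langle\xi+\mathrm iy-X,\,\xi+\mathrm iy-X\rangle}dy .$$
For $\xi=X$ this is the definition. Cauchy's theorem allows $\xi$ to move, since by (A.1) the integrand has modulus at most
$$C\ell^{4d}N^{1/2+D(\xi)^2+|\xi-X|^2}e^{-|y|^2/2}.$$
Choosing $\xi$ halfway between $X$ and its nearest point in $K$ gives the bound on $\psi$. ∎

**Lemma 2:** *For $N\ge N_0$, we have $|S|\le N\ell^C$. If $x\in K$, then $|E_xS|\le\ell^C$ and $E_xS^2\le N\ell^C$. If $x\notin K$, then $E_xS\ge cN^{b_K(x)}$ and $E_xS^2\le N\ell^CE_xS$.*

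*Proof.* The first bound follows from Lemma 1. Put $t=D(x)$ and $R=|X-x|$. Then $D(X)\le t+R$, and $R$ has density $C\ell^{d/2}w^{d-1}N^{-w^2}$ on $w>0$.

The exponent $\{1+(t+w)^2\}/2-w^2$ is a concave quadratic in $w$. It is largest at $w=t$ and equals $M(t)$ at $w=1-t$ when $t\le 1$. Integrating the bound of Lemma 1 gives
$$E_x[|\psi|;D(X)>1]\le C\ell^{6d}N^{M(t)}\quad(t\le\tfrac12),$$
$$E_x[|\psi|;D(X)\le1]\le C\ell^{5d}E\,N^{\{1+\min(1,t+R)^2\}/2}\le C\ell^{6d}N^{M(t)}\quad(t>\tfrac12).$$
Since $(t+w)^2-w^2$ is nondecreasing in $w$, we also have, for every $t$,
$$E_xS^2\le\ell^CE\,N^{1+\min(1,t+R)^2}\le\ell^{C}N^{1+M(t)} .$$

If $t=0$, then $M(t)=0$ and $P_x(D(X)>1)\le C\ell^{d/2}/N$. Together with Lemma 1, this gives the claims for $x\in K$.

If $t>0$, the supporting half-space at the nearest point of $K$ shows that
$$P_x(D(X)>1)\ge1-\Phi\big((1-t)\sqrt{2\ell}\big)\ge c\ell^{-1/2}N^{M(t)-1}.$$
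The second term of $S$ therefore has mean at least $c\ell^{6d+1/2}N^{M(t)}$. For large $N$ this dominates the relevant truncation bound above, so
$$E_xS\ge N^{M(t)}+F(x)1\{t\le\tfrac12\}.$$
Both claims for $x\notin K$ follow. ∎

By Bernstein's inequality, $W$ deviates from its mean in a given direction by more than $\sqrt{2\eta\operatorname{Var}W}+2B\eta$ with probability at most $e^{-\eta}$. Under the null hypothesis, $|EW|\le B$ and $\operatorname{Var}W\le B^2$. This proves the first assertion.

For the second, put $\Sigma=\sum_{x_i\notin K}E_{x_i}S$. By Lemma 2 there is $B'=N\ell^C\ge B$ such that $EW\ge\Sigma-B'$ and $\operatorname{Var}W\le B'^2+B'\Sigma$. With probability at least $1-e^{-\eta}$, it follows that $W\ge\Sigma/2-6B'\eta$. This exceeds $5B\eta$ when $\Sigma>22B'\eta$. By Lemma 2, that inequality follows from the stated condition with a larger $C$. ∎

### A.3. Proof of Theorem 1(b)

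Put $p=2s/N$. We construct a prior on $K$, and a second prior with mass $p$ at $x$ and its remaining mass on $K$. The means are drawn independently from one prior or the other. Under the second prior, at least $s$ of them equal $x$ with probability tending to one. It therefore suffices to make the squared Hellinger distance, or the $\chi^2$ divergence, between the two laws of $X_1$ equal to $o(1/N)$.

We treat the two terms of the minimum in (2.2) separately.

*Case 1: $pN^{I(t)}\to0$, where $t=D(x)$.* Here $t<1$ for large $N$, since $s\to\infty$. Place all the mass on $K$ at the point nearest to $x$. The problem reduces to $N(0,1)$ against $(1-p)N(0,1)+pN(m,1)$, with $m=t\sqrt{2\ell}$.

If $t\le1/2$, the $\chi^2$ divergence is at most $p^2N^{2t^2}=o(1/N)$. If $t>1/2$, split the Hellinger integral at $\sqrt{2\ell}$. Bound its integrand by the $\chi^2$ integrand below this point, and by the absolute difference of the densities above it. The result is at most
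$$2p^2\{1+e^{m^2}\Phi(\sqrt{2\ell}-2m)\}+p\,\Phi(m-\sqrt{2\ell})\le4p^2N^{2M(t)-1}+pN^{M(t)-1}=o(1/N).$$

*Case 2: $pN^{u_K(x)}\to0$.* Let $\phi_z(X)=(\ell/\pi)^{d/2}e^{-\ell\langle X-z,X-z\rangle}$, and write $\phi_\nu=\int\phi_\theta\,d\nu(\theta)$. For a finite nonempty $\Theta\subset K$, define
$$\Lambda(\Theta)=\sup\{E_x\chi:\ \chi\text{ bounded and measurable},\ |E_\theta\chi|\le1,\ E_\theta\chi^2\le N\text{ for all }\theta\in\Theta\}.$$
For feasible $\chi$, the function $F_\chi(z)=\int\chi\phi_z$ is entire. The Cauchy–Schwarz inequality gives
$$|F_\chi(z)|\le(E_\theta\chi^2)^{1/2}\big(E_\theta|\phi_z/\phi_\theta|^2\big)^{1/2}\le N^{1/2+|z-\theta|^2},\qquad\theta\in\Theta .$$

Let $\Theta_k$ increase to a dense subset of $K$, and choose $\chi_k$ within $1/k$ of optimal. By Montel's theorem, a subsequence of $F_{\chi_k}$ converges to an entire function $F_\infty$. It satisfies $|F_\infty|\le1$ on $K$ and $|F_\infty|\le N^{1/2+D^2}$ everywhere. Also $F_\infty(x)=\lim_k\Lambda(\Theta_k)\ge1$. Thus $\ell^{-1}\log|F_\infty|$ is admissible, and some finite $\Theta$ has
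$$\Lambda:=\Lambda(\Theta)\le2N^{u_K(x)} .$$

The problem defining $\Lambda$ has finitely many convex constraints, all strictly satisfied by $\chi=0$. By Lagrange duality there are a signed measure $\nu$ and a nonnegative measure $\gamma$ on $\Theta$ such that, with $\varrho=\phi_x-\phi_\nu$,
$$\Lambda=\|\nu\|+N\|\gamma\|+\sup_\chi\int(\chi\varrho-\chi^2\phi_\gamma)=\|\nu\|+N\|\gamma\|+\frac14\int\frac{\varrho^2}{\phi_\gamma}.$$
Here $\|\cdot\|$ is total variation mass. Put $Q=\gamma/\|\gamma\|$. If $\gamma=0$, then $\varrho=0$, and we let $Q$ be any probability measure on $\Theta$. In both cases,
$$\|\nu\|\le\Lambda,\qquad\int\varrho^2/\phi_Q\le4\|\gamma\|(\Lambda-N\|\gamma\|)\le\Lambda^2/N .$$

Let $e=\int\varrho$, so that $|e|\le\Lambda$. Replace $\nu$ by $\nu+eQ$. Now $\nu(\Theta)=1$ and $\|\nu\|\le2\Lambda$, and $\int\varrho^2/\phi_Q$ has decreased by $e^2$. Write $\nu=\nu_+-\nu_-$ and put $a=1-p\|\nu_+\|$. For large $N$ we have $a\ge1/2$. Take the priors
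$$p\nu_++aQ\qquad\text{and}\qquad p\,\delta_x+p\nu_-+aQ ,$$
where $\delta_x$ is the point mass at $x$. Both are probability measures. Their mixture densities differ by $p\varrho$, and the first density is at least $\phi_Q/2$. The $\chi^2$ divergence is therefore at most $2p^2\Lambda^2/N=o(1/N)$.

None of these bounds depends on $d$ or $K$. ∎

### A.4. Proof of Theorem 2

We first record three properties of $b_K$. Suppose that $0\in K$ and $0<t\le1$.

1. If $K'\subset K$, then $b_{K'}\ge b_K$. Functions admissible for $K$ are admissible for $K'$, and distances to $K'$ are larger.
2. We have $b_K(x)\ge b_K(tx)$. Indeed, $D(tz)\le tD(z)$, so $U(tz)$ is admissible whenever $U$ is.
3. We have $b_{\sqrt tK}(\sqrt t\,x)\ge t\,b_K(x)$. The function $tU(z/\sqrt t)$ is admissible for $\sqrt tK$, and $I(y)/y^2$ is decreasing.

By property 2, $b(g,n,r)$ is nondecreasing in $r$. Since $K_{tg,n}\subset\sqrt tK_{g,n}$, properties 1 and 3 give
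$$b(tg,n,r)\ge t\,b(g,n,r).\tag{A.2}$$

*Part (a).* Fix $g$, $n$ and $b'$ with $b<b'<b(g,n,r)$, and put $h=\lfloor gH\rfloor$. Since $H\to\infty$, (A.2) gives $b(h/H,n,r)>b'$ for large $N$. The bodies $K_{h/H,n}$ then have a common dimension and a common $c_0$. Since $nh=o(L)$, the window $(\tau_j,h,n)$ lies in the sequence and contains no other change-point.

By symmetry and monotonicity in $r$, each sample with $|\delta_{i,j}|\ge\delta_N(r)$ has $b_K(x_i)>b'$ in this window. In particular $x_i\notin K$. The sum in Theorem 1(a) is at least $N^{1-b+b'}$, whereas $N\ell^C\eta=N^{1+o(1)}$.

There are at most $T^3$ windows. Hence, with probability at least $1-2/N$, every window $(\tau_j,h,n)$ is significant, and every significant window contains a change-point.

On this event, the window $(\tau_j,h,n)$ meets a selected window of no greater length. That window lies within $3nh$ of $\tau_j$ and contains a change-point, which must be $\tau_j$. The selected windows are disjoint and each contains a change-point, so there are exactly $J$ of them. Finally, $|\hat\tau_j-\tau_j|\le nh\le ngH$.

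*Part (b).* Take $h=1$, $g=1/H$ and $n=\max(T,q)$, with the window centered at $\lfloor T/2\rfloor$. Extend the data to the whole window, which can only help a test. Choose $b'$ with $b_\beta(r)<b'<b$. By (3.1), some $x\in K_{g,n}+r\sqrt g\,v_n$ satisfies $b_{K_{g,n}}(x)<b'$.

Adding a polynomial of degree less than $q$ preserves $\mathcal F(A)$. Thus every point of $K_{g,n}$ is realized by a trend whose mean vector has no polynomial component. In the same way, $x$ is realized by a trend plus a jump of size $\delta_N(r)$. For these configurations the $X_i$ are sufficient. If $x\in K_{g,n}$, the two hypotheses contain a common distribution. Otherwise apply Theorem 1(b) with $s=\lceil N^{1-b}\rceil$. ∎

### A.5. Proof of Theorem 3

Write $\Delta=\Delta(r)$. For a locally integrable function $f$, define
$$\mathcal Pf=\sqrt g\,P_n\Big(g^{-1}\int_{(j-1)g}^{jg}f\Big)_j .$$
This linear map is a contraction on $L^2(\mathbb R)$. It sends $\mathcal F(1)$ into $K_{g,n}$, and it sends $1\{y>0\}$ to $\sqrt g\,v_n$. By rescaling, for every $\kappa>0$,
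$$\operatorname{dist}(r\sqrt g\,v_n,\,2\kappa K_{g,n})\le\kappa^{-1/(2\beta)}\Delta.\tag{A.3}$$
Let $D_{g,n}$ denote the left side for $\kappa=1$. It is the distance between $K_{g,n}$ and $K_{g,n}+r\sqrt g\,v_n$. We claim that
$$D_{g,n}\to\Delta\qquad\text{as }g\to0\text{ and }ng\to\infty.\tag{A.4}$$

To see this, choose $f_{g,n}\in\mathcal F(2)$ with
$$g\sum_j\big(r1\{j>0\}-f_{g,n}(jg)\big)^2=D_{g,n}^2\le\Delta^2 .$$
The difference between $f_{g,n}$ and its Taylor polynomial of degree $q-1$ at zero is locally bounded, uniformly in $g$ and $n$. The display then bounds these polynomials in a discrete $L^2$ norm on $[-1,1]$, so their coefficients are bounded. Every subsequence therefore has a further subsequence converging locally uniformly to some $f\in\mathcal F(2)$. Convergence of Riemann sums on compact intervals gives $\liminf D_{g,n}\ge\Delta$. This proves (A.4).

Now take $g=1/H$ and $n=\max(T,q)$ in (A.3), and let $\mathbf 1_\tau$ be the indicator vector of the markers after $\tau=\lfloor T/2\rfloor$. For each $\kappa>0$ we obtain $f^\kappa\in\mathcal F(A)$ such that, as vectors in $\mathbb R^T$,
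$$|\delta_N(r)\mathbf 1_\tau-2\kappa f^\kappa|\le\kappa^{-1/(2\beta)}\Delta\sqrt{2\ell}.\tag{A.5}$$

*Part (a).* Proposition 1 gives $I_-(D_{g,n})\le b(g,n,r)\le I(D_{g,n})$. The functions $I_-$ and $I$ are continuous and nondecreasing. The stated bounds now follow from (A.3) and (A.4).

For a shared wave, give every sample the trend $f^1$ under the null hypothesis. Under the alternative, give carriers the trend $-f^1$ and the other samples the trend $f^1$. By (A.5), the two possible mean vectors are at distance at most $\Delta\sqrt{2\ell}$. Case 1 of Section A.3 shows that detection is impossible when $b>I(\Delta)$.

*Part (b).* For $f\in\mathcal F(2)$ and $y>0$, we have $f(y)-f(-y)\le2(2y)^\beta$. Hence
$$(1-f(y))^2+f(-y)^2\ge2\big(\tfrac12-(2y)^\beta\big)_+^2 .$$
Equality holds for $f(y)=\frac12+\operatorname{sign}(y)\min\{\frac12,(2|y|)^\beta\}$. This function belongs to $\mathcal F(2)$ by concavity of $y^\beta$. Integrating over $y>0$ gives the formula.

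*Part (c).* Monotonicity was shown in Section A.4.

For the lower bound, fix $r$, take $n=q$, and let $g\to0$. The body $K_{g,q}$ lies in a centered ball of radius $a=Cg^{\beta+1/2}$, while $|x|\ge c\sqrt g$ on $K_{g,q}+r\sqrt g\,v_q$. For small $a$, the function
$$U(z)=\frac12+\frac{\log|z|}{2\log(1/a)}$$
is admissible. Evaluating it at such $x$ gives $b_\beta(r)\ge\beta/(2\beta+1)$.

For the upper bound, choose a smooth function $\chi$ that equals $0$ on $(-\infty,-\frac12]$, $\frac12$ on $[-\frac14,\frac14]$, and $1$ on $[\frac12,\infty)$. For $a>0$, put
$$\varphi_0(y)=\chi(y/a),\qquad\varphi_j(y)=\chi(2^jy/a)-\chi(2^{j-1}y/a)\quad(j\ge1).$$
These functions sum to $1\{y>0\}$ for $y\ne0$. For $j\ge1$, the support of $\varphi_j$ lies in $2^{-j-2}a\le|y|\le2^{-j}a$, so each point lies in at most four supports.

Each $2^{-j\beta}\varphi_j$ has Hölder constant at most $Ca^{-\beta}$. By the bounded overlap, so does $\sum_jc_j2^{-j\beta}\varphi_j$ whenever all $|c_j|\le1$, with a larger $C=C(\beta)$. Choose $a=(Cr)^{1/\beta}$, so that $r$ times any such sum lies in $\mathcal F(1)$.

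Define $\omega_j>0$ by $\cosh\omega_j=2^{j\beta}$, and put
$$\gamma(s)=\mathcal P\Big(r\sum_{j\ge1}2^{-j\beta}\cos(\omega_js)\varphi_j\Big).$$
Fix $1<\sigma<1+1/(2\beta)$. On $|\operatorname{Im}s|\le\sigma$, the $j$th term has $L^2$ norm at most $Cr\sqrt a\,2^{j(\beta\sigma-\beta-1/2)}$. Thus $\gamma$ is holomorphic near this strip, and $|\gamma|^2\le C_\sigma r^{2+1/\beta}$ on it. Moreover $\gamma(\mathbb R)\subset K_{g,n}$, and
$$\gamma(\mathrm i)=r\sqrt g\,v_n-\mathcal P(r\varphi_0)\in K_{g,n}+r\sqrt g\,v_n .$$
Applying the three-lines bound to $u_{K_{g,n}}\circ\gamma$ gives
$$b(g,n,r)\le\big(\tfrac12+C_\sigma r^{2+1/\beta}\big)/\sigma$$
for all $g$ and $n$. Let $r\downarrow0$ and then $\sigma\uparrow1+1/(2\beta)$. The last assertion follows because $I\ge1/2$. ∎

### A.6. Proof of Theorem 4

*Part (a).* Take $h=1$, $g=1/H$ and $n=\lfloor T/2\rfloor$. Put $v=r\sqrt g\,v_n$, and let $2\theta$ be the point of $2K_{g,n}$ nearest to $v$. Set $w=(v-2\theta)/D_{g,n}$ and $a=\langle w,\theta\rangle$.

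Then $|\langle w,x\rangle|\le a$ on $K_{g,n}$, and $\langle w,v\rangle=2a+D_{g,n}$. Every sample with a jump of size at least $\delta_N(r)$ therefore has $|EZ_i|\ge(a+D_{g,n})\sqrt{2\ell}$.

Reject when $\max_i|Z_i|>(a+1)\sqrt{2\ell}$. The size is at most $2N\{1-\Phi(\sqrt{2\ell})\}\to0$. By (A.4), each such sample exceeds the threshold with probability at least $N^{M(\Delta)-1-o(1)}$. The power tends to one when $b<M(\Delta)$.

*Part (b).* Here $\Delta<1$. Let each sample independently be a carrier with probability $p=2N^{-b}$. Give carriers the mean vector $\delta_N(r)\mathbf 1_\tau-f^1$, and give the other samples mean zero. This configuration belongs to the alternative with probability tending to one. We show that the average power is at most the size plus $o(1)$.

Put
$$m=|\langle w,\delta_N(r)\mathbf 1_\tau-f^1\rangle|,\qquad a=\sup_{f\in\mathcal F(A)}\langle w,f\rangle>0 .$$
If $a$ is finite, the supremum is attained by compactness. If $m\le a$, a common trend with $\langle w,f\rangle=m$ makes each $|Z_i|$ stochastically larger than under the alternative, and we are done.

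Assume therefore that $m>a$. Applying (A.5) with $\kappa=1$ and with $\kappa=a^{-2\beta/(2\beta+1)}$ gives
$$m\le a+\Delta\sqrt{2\ell},\qquad\text{and}\qquad m\le C\sqrt\ell\,a^{1/(2\beta+1)}\ \text{ if }a\le1.\tag{A.6}$$

Let $G_t(y)=P(|N(t,1)|>y)$. Its derivative in $t$ is $\phi(y-t)(1-e^{-2ty})$, where $\phi$ is the standard normal density. Put $a_0=\min(a,1)$ and $y_0=a+\sqrt{2\ell}$. Let $0<y\le y_0$, $t\in[a,m]$ and $t'\in[a-a_0/2,a]$. The ratio of the derivatives at $t$ and $t'$ is at most $(2m/a)e^{\mathcal E}$, where
$$\mathcal E=\max_{0\le e\le m-a+a_0/2}\big\{e(\sqrt{2\ell}+\tfrac12)-e^2/2\big\}.$$
Integrating over the two intervals gives, for $0\le y\le y_0$,
$$G_m(y)-G_0(y)\le\Gamma\{G_a(y)-G_0(y)\},\qquad\Gamma=4\Big(1+\frac{m-a}{a_0}\Big)^2\exp(\mathcal E).$$

Suppose first that $p\Gamma\le1$. The survival function of $|Z_i|$ under the alternative is then at most $G_a$ on $[0,y_0]$. Replace a carrier's $|Z_i|$ by zero whenever it exceeds $y_0$. By (A.6), the probability of any replacement is at most
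$$NpG_m(y_0)\le4N^{M(\Delta)-b}\to0 .$$
The modified variables are independent, with survival function at most $G_a$ everywhere. The function $G_a$ is the survival function under the null configuration whose common trend attains $a$. By monotonicity, the power is at most the size plus $o(1)$.

Suppose next that $p\Gamma>1$. Fix $\epsilon>0$ with $3\epsilon<b-M(\Delta)$. By (A.6), $\exp(\mathcal E)\le N^{M(\Delta)+o(1)}$, so $a\ge N^{-\epsilon}$ would imply $p\Gamma<1$ for large $N$. Hence $a<N^{-\epsilon}$.

The second bound in (A.6) now gives $m\sqrt\ell\to0$ and $\mathcal E\to0$. It also gives
$$\Gamma\le5(m/a)^2\le C\ell^{2\beta+1}m^{-4\beta}.$$
Thus $m^4\le C\ell^{2+1/\beta}p^{1/\beta}$. The $\chi^2$ divergence of the alternative law of $|Z_i|$ from its law with zero mean is
$$p^2(\cosh m^2-1)\le C(\ell p)^{2+1/\beta}=o(1/N),$$
because $b>\beta/(2\beta+1)$. Again the power is at most the size plus $o(1)$.

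In every configuration used here, the samples share a wave. ∎
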